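\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A short proof of ergodicity for adaptive delayed acceptance MCMC, with application to corrected reduced models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive delayed acceptance samples an expensive posterior distribution while learning both a proposal and a cheap approximation to the posterior. Cui, Fox and O'Sullivan proved that it is ergodic under compactness, Lipschitz continuity and diminishing adaptation. We give a short, self-contained proof that needs only continuity. The two acceptance steps combine into a single minimum, which shows that the transition kernel dominates a fixed multiple of the Metropolis--Hastings kernel. Dominated convergence and compactness then give a uniform geometric rate for the kernels, and ergodicity of the adaptive process. Two assumptions that are tacit in the original proof are made explicit, and examples show that the theorem is false without either.
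\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, every evaluation of the posterior density costs a run of the forward model. The delayed acceptance (DA) algorithm of Christen and Fox~\cite{CF} avoids many of these runs by screening each Metropolis--Hastings (MH) proposal with a cheap approximation, which may depend on the current state. The adaptive delayed acceptance (ADA) algorithm of Cui, Fox and O'Sullivan~\cite{CFO} also learns the approximation and the proposal from past samples. Its output is not a Markov chain, so convergence needs a separate proof. This is the main theoretical result of~\cite{CFO}, given there as Theorems 1--3.

The original proof has four parts. It takes ergodicity of each fixed DA kernel from~\cite{CF}. It splits the $n$-step kernel into an atom and a density, and uses their joint continuity to make convergence uniform. It carries total variation estimates through both acceptance steps, following~\cite{LRR}. Finally it applies the coupling theorem of Roberts and Rosenthal~\cite{RR}. Fox, Cui and Neumayer~\cite[Appendix A]{FCN} give a condensed version, which also verifies the conditions of~\cite{RR} through the second-step proposal. Chotard's recent study of adaptive samplers on noncompact spaces~\cite{Ch} writes out the induction that continuity of $n$-step densities requires. Sherlock, Golightly and Henderson~\cite{SGH} treat a different adaptive DA algorithm, which is mixed with a fixed kernel assumed to satisfy a minorization.

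The proof given here removes the first three parts. One identity shows that every DA kernel dominates a fixed multiple of the MH kernel. One accepted move turns a point mass into a bounded density, and this makes the assumed pointwise convergence of MH uniform in the starting point. Diminishing adaptation reduces to the fact that equal proposals and equal approximations give equal kernels. Thus we need no ergodic theorem for DA, no $n$-step densities and no perturbation estimates for acceptance probabilities. The fourth part is proved by a telescoping sum, so no result from Markov chain theory is quoted in the proof.

Several ingredients are known. For state-independent approximations, DA and MH acceptance probabilities are compared by Banterle et al.~\cite{BGLR} and by Sherlock and Lee~\cite{SL}, in order to control variances and spectral gaps. Uniform ergodicity is transferred by comparison of kernels in~\cite{AR} for pseudo-marginal methods and in~\cite{W} for the exchange algorithm. The step from a minorization to a contraction is Doeblin's. Compactness and Dini's theorem are used for uniformity in the adaptation index in~\cite{RR,RY,Ch}, and~\cite{Ch} derives diminishing adaptation from uniform continuity of the kernels. The telescoping argument is standard; see, for example,~\cite{FMP}. The contribution here is the shorter route through these ideas, together with the examples that delimit the statement.

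Section~\ref{sec:alg} defines the algorithms and Section~\ref{sec:id} derives the identity. Section~\ref{sec:main} proves the three theorems, numbered as in~\cite{CFO}. Section~\ref{sec:app} applies them to reduced models and gives the examples, and Section~\ref{sec:dis} concludes.

\section{Posterior exploration by delayed acceptance}
\label{sec:alg}

Let $\pi$ denote both the target distribution on $\X\subset\mathbb{R}^d$ and its Lebesgue density, and let $\Pi(x,\cdot)=\pi$. For a signed measure $\mu$, a signed kernel $A$ and a set $S\subset\X$, write
\[
\|\mu\|=\sup_{|f|\le1}|\mu f|,\qquad
\|A\|_S=\sup_{x\in S}\|A(x,\cdot)\|,\qquad \|A\|=\|A\|_\X .
\]
Then $\|AB\|\le\|A\|\,\|B\|$, and Markov kernels have norm one. For probability measures, $\|\mu-\mu'\|$ is twice the total variation distance.

\subsection{Metropolis--Hastings}

The proposals $Q_\nu(x,\dd y)=q_\nu(x,y)\,\dd y$ are indexed by $\nu$ in a metric space $\V$. They may have mass less than one on $\X$, in which case proposals outside $\X$ are rejected. Accepted MH moves have the kernel $H_\nu(x,\dd y)=h_\nu(x,y)\,\dd y$, where
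\[
h_\nu(x,y)=\min\Big\{q_\nu(x,y),\ \frac{\pi(y)}{\pi(x)}\,q_\nu(y,x)\Big\}.
\]
The MH kernel is $P_\nu(x,\cdot)=H_\nu(x,\cdot)+[1-H_\nu(x,\X)]\,\delta_x$. It is \emph{ergodic} if $\|P_\nu^n(x,\cdot)-\pi\|\to0$ for every $x\in\X$.

\subsection{Adaptive delayed acceptance}

The approximate densities $\pi^*_{\xi,x}$ are indexed by the current state $x$ and by $\xi$ in a metric space $\mathcal{E}$. They need not be normalized. Put $\theta=(\nu,\xi)$. The first step of DA tests the proposal by the MH rule for $\pi^*_{\xi,x}$, and the second tests the survivors by the MH rule for $\pi$. Moves that pass the first step, and both steps, therefore have the densities
\begin{equation}\label{eq:pk}
p_\theta(x,y)=\min\Big\{q_\nu(x,y),\ \frac{\pi^*_{\xi,x}(y)}{\pi^*_{\xi,x}(x)}\,q_\nu(y,x)\Big\},\quad
k_\theta(x,y)=\min\Big\{p_\theta(x,y),\ \frac{\pi(y)}{\pi(x)}\,p_\theta(y,x)\Big\}.
\end{equation}
The DA kernel is
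\[
K_\theta(x,\dd y)=k_\theta(x,y)\,\dd y+\Big[1-\int_\X k_\theta(x,z)\,\dd z\Big]\delta_x(\dd y).
\]
An ADA process is a sequence $(X_n,\theta_n)$, with $\theta_n=(\nu_n,\xi_n)$, that is adapted to a filtration $(\mathcal{F}_n)$ and satisfies
\[
\Pr(X_{n+1}\in\cdot\mid\mathcal{F}_n)=K_{\theta_n}(X_n,\cdot).
\]
Its initial condition is arbitrary. It is \emph{ergodic} if $\|\mathcal{L}(X_n)-\pi\|\to0$, where $\mathcal{L}$ denotes the law.

\section{The two acceptance steps as one minimum}
\label{sec:id}

Fix $\theta$, $x$ and $y$, and set
\[
u=\pi(x)\,q_\nu(x,y),\qquad v=\pi(y)\,q_\nu(y,x),\qquad
R_\xi(x,y)=\frac{\pi(x)\,\pi^*_{\xi,x}(y)}{\pi(y)\,\pi^*_{\xi,x}(x)}.
\]
By~\eqref{eq:pk}, $\pi(x)p_\theta(x,y)=\min\{u,R_\xi(x,y)v\}$ and $\pi(y)p_\theta(y,x)=\min\{v,R_\xi(y,x)u\}$. Hence
\begin{equation}\label{eq:id}
\pi(x)\,k_\theta(x,y)=\min\big\{u,\ v,\ R_\xi(y,x)\,u,\ R_\xi(x,y)\,v\big\},
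\qquad
\pi(x)\,h_\nu(x,y)=\min\{u,v\}.
\end{equation}
Both minima are symmetric in $x$ and $y$, so $\pi K_\theta=\pi P_\nu=\pi$.

\section{Ergodicity conditions and main result}
\label{sec:main}

We begin with the general criterion. For $S=\X$ it is the theorem of Roberts and Rosenthal~\cite{RR}, restated as Theorem~1 of~\cite{CFO}.

\begin{theorem}\label{th1}
Let $S\subset\X$ be a measurable set with $\Pr(X_n\notin S)\to0$. An ADA process is ergodic under the following conditions.
\begin{enumerate}
\item (Simultaneous uniform ergodicity.) $\sup_\theta\|K_\theta^m-\Pi\|\to0$ as $m\to\infty$.
\item (Diminishing adaptation.) $\|K_{\theta_{n+1}}-K_{\theta_n}\|_S\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n$, $m$ and a measurable $f$ with $|f|\le1$. The functions $f_j=K_{\theta_n}^{m-j}f$ are bounded by one and determined by $\mathcal{F}_n$. For $0\le j<m$, conditioning on $\mathcal{F}_{n+j}$ gives
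\[
\E\big[f_{j+1}(X_{n+j+1})-f_j(X_{n+j})\big]
=\E\big[(K_{\theta_{n+j}}-K_{\theta_n})f_{j+1}(X_{n+j})\big].
\]
The left sides sum to $\E f(X_{n+m})-\E K_{\theta_n}^mf(X_n)$. Therefore
\[
\|\mathcal{L}(X_{n+m})-\pi\|\le\sup_\theta\|K_\theta^m-\Pi\|
+\sum_{j=0}^{m-1}\Big(\E\|K_{\theta_{n+j}}-K_{\theta_n}\|_S+2\Pr(X_{n+j}\notin S)\Big).
\]
As $n\to\infty$ the sum tends to zero, by the triangle inequality and bounded convergence. Now let $m\to\infty$.
\end{proof}

The next two theorems verify these conditions.

\begin{theorem}\label{th2}
Assume the following.
\begin{enumerate}
\item The spaces $\X$, $\V$ and $\mathcal{E}$ are compact.
\item The density $\pi$ is continuous and positive.
\item Each MH kernel $P_\nu$ is ergodic.
\item The proposal densities are bounded by a constant $M$. For each fixed $y$, both $q_\nu(x,y)$ and $q_\nu(y,x)$ are continuous in $(x,\nu)$.
\item The function $(x,y,\xi)\mapsto\log\pi^*_{\xi,x}(y)$ is continuous.
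\end{enumerate}
Then there are $m\ge1$ and $\varepsilon\in(0,1)$ such that $\|K_\theta^n-\Pi\|\le2(1-\varepsilon)^{\lfloor n/m\rfloor}$ for all $\theta$ and $n$.
\end{theorem}

\begin{proof}
\emph{Continuity.} For fixed $y$, the densities $q_\nu(x,y)$, $h_\nu(x,y)$ and $k_\theta(x,y)$ are at most $M$ and, by~\eqref{eq:id}, continuous in $(x,\theta)$. By dominated convergence they define continuous maps from the compact space of pairs $(x,\theta)$ to $L^1(\X)$. These maps are uniformly continuous, and the atom of $P_\nu$ or $K_\theta$ changes by no more than its density does in $L^1$. Thus
\begin{equation}\label{eq:cont}
Q_\nu,\ H_\nu,\ P_\nu\text{ and }K_\theta\text{ are continuous in $\theta$ for the norm }\|\cdot\|.
\end{equation}
The acceptance probability $H_\nu(x,\X)$ is also continuous in $(x,\nu)$. It never vanishes, since $P_\nu(x,\cdot)=\delta_x$ would contradict Condition~3. Let $a>0$ be its minimum.

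\emph{Comparison.} The function $R_\xi(x,y)$ is continuous and positive, and equals one when $x=y$. Let $c\in(0,1]$ be its minimum. By~\eqref{eq:id}, $c\,h_\nu\le k_\theta\le h_\nu$. The upper bound shows that the atom of $K_\theta$ is at least that of $P_\nu$. Together with the lower bound, this gives
\begin{equation}\label{eq:dom}
K_\theta\ge cP_\nu\ge cH_\nu .
\end{equation}

\emph{Contraction.} Put $D_{\nu,j}=H_\nu(P_\nu^{j-1}-\Pi)$ for $j\ge1$. By Condition~3 and dominated convergence,
\begin{equation}\label{eq:smooth}
\|D_{\nu,j}\|\le M\int_\X\|P_\nu^{j-1}(y,\cdot)-\pi\|\,\dd y\longrightarrow0\qquad(j\to\infty).
\end{equation}
The left side is continuous in $\nu$ by~\eqref{eq:cont}, and nonincreasing in $j$ because $D_{\nu,j+1}=D_{\nu,j}P_\nu$. Dini's theorem gives an $m$ with $\|D_{\nu,m}\|\le a/2$ for all $\nu$. Since $H_\nu\Pi\ge a\Pi$, inequality~\eqref{eq:dom} yields
\[
K_\theta^m\ \ge\ c^mH_\nu P_\nu^{m-1}\ \ge\ c^m(a\Pi+D_{\nu,m}).
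\]
So $N=K_\theta^m-c^m(a\Pi+D_{\nu,m})$ is a nonnegative kernel, and $\|N\|=1-c^ma$ because $D_{\nu,m}(x,\X)=0$. If $\mu(\X)=0$, then $\mu\Pi=0$ and
\[
\|\mu K_\theta^m\|=\|\mu N+c^m\mu D_{\nu,m}\|\le(1-c^ma/2)\,\|\mu\|.
\]
Iterating from $\mu=\delta_x-\pi$ proves the claim with $\varepsilon=c^ma/2$.
\end{proof}

\begin{theorem}\label{th3}
Assume Conditions 1--5 of Theorem~\ref{th2}, and suppose that
\begin{enumerate}
\item $\|Q_{\nu_{n+1}}-Q_{\nu_n}\|\to0$ in probability, and
\item $\dist(\xi_{n+1},\xi_n)\to0$ in probability.
\end{enumerate}
Then diminishing adaptation holds on the support $S$ of $\pi$, and ADA is ergodic from every initial condition in $\X\times\V\times\mathcal{E}$.
\end{theorem}

\begin{proof}
Since $\pi>0$, the set $\X\setminus S$ is Lebesgue null. Put $\Delta(\theta,\theta')=\|Q_\nu-Q_{\nu'}\|+\dist(\xi,\xi')$, and suppose that $\Delta(\theta,\theta')=0$. Then $\xi=\xi'$, and for each $x$ the continuous functions $q_\nu(x,\cdot)$ and $q_{\nu'}(x,\cdot)$ agree almost everywhere, hence on $S$. By~\eqref{eq:id}, $k_\theta=k_{\theta'}$ on $S\times S$, so $\|K_\theta-K_{\theta'}\|_S=0$.

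Fix $t>0$. By~\eqref{eq:cont}, the set $\{(\theta,\theta'):\|K_\theta-K_{\theta'}\|_S\ge t\}$ is compact and $\Delta$ is continuous. As $\Delta$ has no zero on this set, it is bounded below there by some $\eta>0$. Hence
\[
\Pr\big(\|K_{\theta_{n+1}}-K_{\theta_n}\|_S\ge t\big)\le\Pr\big(\Delta(\theta_{n+1},\theta_n)\ge\eta\big)\longrightarrow0 .
\]
Finally, each iteration accepts a move with conditional probability at least $ca$, and accepted moves land in $S$ almost surely. Thus $\Pr(X_n\notin S)\le(1-ca)^n$, and Theorems~\ref{th1} and~\ref{th2} give ergodicity.
\end{proof}

These hypotheses are those of~\cite{CFO}, with Lipschitz continuity weakened to continuity and with two tacit assumptions written out.\footnote{The bound $M$ may depend on $\nu$ if each $q_\nu(x,\cdot)$ has mass one on $\X$. Continuity in $L^1$ then follows from the generalized dominated convergence theorem with majorants $q_\nu(x,\cdot)$, and~\eqref{eq:smooth} involves only one $\nu$ at a time.} The first is positivity of $\pi$, which the proof of Theorem~3 in~\cite{CFO} uses to bound $\pi(y)/\pi(x)$. The second is continuity of the reversed density $q_\nu(y,x)$, which the proof of Theorem~2 in~\cite{CFO} uses to obtain continuity of $p_\theta$. It is automatic for symmetric or jointly continuous proposals. Examples~\ref{ex1} and~\ref{ex2} show that ergodicity can fail without either assumption. If $\X$ is a box, or the closure of any open set, then $S=\X$. Otherwise diminishing adaptation can fail on the null set $\X\setminus S$, as Example~\ref{ex3} shows, although ergodicity still holds.

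\section{Applications and examples}
\label{sec:app}

\subsection{Corrected reduced models}

Let $F$ be a forward model, $F^*$ a reduced model and $B=F-F^*$. Write $G_\Sigma(z)=\exp(-\frac12z^\top\Sigma^{-1}z)$. For data $\tilde d$ and a positive definite noise covariance $\Sigma_e$, the posterior and the five approximations of~\cite{CFO} have the form
\[
\pi(y)\propto G_{\Sigma_e}\big(F(y)-\tilde d\big)\,\pi_{\rm prior}(y),\qquad
\pi^*_{\xi,x}(y)=G_{\Sigma_e+\Sigma}\big(F^*(y)+sB(x)+b-\tilde d\big)\,\pi_{\rm prior}(y).
\]
Here $s\in\{0,1\}$ is fixed, and $\xi=(b,\Sigma)$ with $\Sigma$ positive semidefinite. Each of $b_n$ and $\Sigma_n$ is either constant or a running average of a continuous function of consecutive states.

\begin{corollary}
Let $\X$ be compact, let $F$ and $F^*$ be continuous, and let $\pi_{\rm prior}$ be continuous and positive. Use Gaussian random walk proposals whose covariances $\nu_n$ lie in a compact set of positive definite matrices, with $\nu_{n+1}-\nu_n\to0$ in probability. Then ADA is ergodic with any of the five approximations.
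\end{corollary}

\begin{proof}
Running averages of bounded terms stay in a compact set and change by $O(1/n)$. Conditions 1, 2, 4 and 5 now follow from the formulas, as $\Sigma_e+\Sigma$ is positive definite. Each $h_\nu$ is bounded away from zero, so $P_\nu\ge\gamma\Pi$ for some $\gamma>0$. Hence $\|P_\nu^n-\Pi\|\le2(1-\gamma)^n$, which gives Condition~3. The map $\nu\mapsto Q_\nu$ is uniformly continuous by~\eqref{eq:cont}, so Theorem~\ref{th3} applies.
\end{proof}

The regularized empirical covariances of adaptive Metropolis meet this hypothesis automatically. The grouped proposals of~\cite{CFO} have no density on $\X$ when there are several groups, so they lie outside Theorems~2 and~3 of either paper. They are easily treated when $\X$ is a box, DA is applied to each group in turn, and the group covariances meet the hypothesis of the corollary. Identity~\eqref{eq:id} then holds within each group, with a positive, jointly continuous density $k_\theta$. A full sweep therefore preserves $\pi$, is norm continuous in $\theta$, and dominates a fixed positive multiple of $\Pi$. The proof of Theorem~\ref{th1} applies to these sweeps unchanged.

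\subsection{Why the explicit assumptions are needed}

Each example satisfies all the hypotheses printed in Theorems~2 and~3 of~\cite{CFO}.

\begin{example}[A zero of the target]\label{ex1}
Take $\X=[0,1]$, $\pi(y)=q(x,y)=2y$ and $\pi^*\equiv1$, without adaptation. With the usual convention of accepting when $\pi(x)=0$, MH produces independent samples from $\pi$. However, $p(x,y)=2\min\{x,y\}$, so DA leaves $x$ with probability at most $2x$. It never leaves $0$, and its convergence is not uniform even over $x>0$.
\end{example}

\begin{example}[A discontinuous reversed density]\label{ex2}
Take $\X=\V=[0,1]$ and $\pi\equiv\pi^*\equiv1$, so that $K_\theta=P_\nu$. Let
\[
q_\nu(x,y)=\nu+(1-\nu)g(y),\qquad g(0)=1,\qquad g(y)=3y^2\ \text{ for }y>0.
\]
This is bounded and Lipschitz in $(x,\nu)$. An MH kernel whose accepted moves have an everywhere positive density is ergodic~\cite[Theorem~1 and Corollary~2]{T}, so every $P_\nu$ is ergodic. For $n\ge1$, set $\nu_n=n^{-1/4}$ if $X_n>1/2$ and $\nu_n=0$ otherwise. Adaptation diminishes because $\nu_n\to0$.

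Let $L\ge5$ and $A=(0,L^{-1/2}]$. From a point of $A$ the process moves with probability at most $3/L$. The events $\{X_n>1/2,\ X_{n+1}=\dots=X_{2L}\in A\}$, for $L\le n<2L$, are disjoint. Since $h_\nu\ge\nu$,
\[
1\ \ge\ (2L)^{-1/4}\,L^{-1/2}\,(1-3/L)^L\sum_{n=L}^{2L-1}\Pr(X_n>1/2).
\]
The sum is thus $O(L^{3/4})$. So $\Pr(X_n>1/2)$ does not tend to $1/2$, and ADA is not ergodic.
\end{example}

\begin{example}[A point outside the support]\label{ex3}
Take $\X=[0,1]\cup\{2\}$, $\V=[1/2,1]$ and $\pi\equiv\pi^*\equiv1$. Let $q_\nu(x,y)=1$ for $y\le1$ and $q_\nu(x,2)=\nu$. Then $Q_\nu$ does not depend on $\nu$, but $K_\theta(2,\{2\})=1-\nu$. Alternating between two values of $\nu$ violates diminishing adaptation at the point $2$.
\end{example}

\section{Discussion}
\label{sec:dis}

The proof separates the roles of the proposal and the approximation. In the bound
\[
\|K_\theta^n-\Pi\|\le2\,(1-c^ma/2)^{\lfloor n/m\rfloor},
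\]
the constants $a$ and $m$ depend only on the MH kernels, and the approximation enters only through $c=\inf R_\xi(x,y)$. Simultaneous uniform ergodicity therefore holds for any measurable family of approximations with $c>0$. Their continuity and the compactness of $\mathcal{E}$ are otherwise used only for diminishing adaptation. Since $c$ is a worst-case quantity, the bound establishes correctness but says little about efficiency in practice.

\end{document}
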